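\documentclass[onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\arccosh}{\operatorname{arccosh}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Critical Point Process at the Infinite Order Transition\\ of Nonintersecting Brownian Interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ nonintersecting interfaces above a substrate, whose squared heights form a Wishart (Laguerre) $\beta$-ensemble, when their center of mass is raised by a small relative amount $\delta$. Nadal and Majumdar found that at $N=\infty$ there is a phase transition of infinite order at $\delta=0$. We determine its double scaling limit, for every Dyson index $\beta>0$ and every wall exponent $\alpha>1/2$. The transition takes place at $\delta\approx 3/(2\ln N)$, in a window of width $1/\ln^2N$. We prove that (i) in this window the lowest heights converge to a new point process, the unique Gibbs state with a prescribed, logarithmically growing density, (ii) on the two sides of the window they converge to the Bessel and Airy processes, and (iii) the log-generating function of the center of mass has, up to an additive constant, a finite size scaling function whose tail is the essential singularity. The same critical process appears when the interfaces are pulled by a force in any confining potential that is a $C^3$ convex function of the squared height with positive slope.
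\end{abstract}

\maketitle

\section{Introduction}

Nadal and Majumdar~\cite{NM} showed that $N$ nonintersecting elastic lines above a substrate realize the Wishart ensemble: in a suitable confining potential, the squared heights at a given point are distributed as its eigenvalues. The lowest line then sits at a hard edge, at a distance of order $N^{-1/2}$ from the substrate. They went on to compute the large deviation function of the center of mass $G_N$, and found that it is smooth but not analytic at its minimum. If $G_N$ exceeds its mean by a relative amount $\delta>0$, a gap opens between the substrate and the lines, and the large deviation function acquires a term containing the factor $e^{-3/\delta}$.

A large $N$ transition in a Coulomb gas is rounded at finite $N$, and the rounding is where universal objects are found. The Tracy-Widom law is the crossover function of a third order transition~\cite{MS}. The opening of a gap in an analytic potential, and the meeting of a soft edge with a hard one, are governed by Painlev\'e II~\cite{BI,CK}. This raises the question: \emph{what plays the role of the Tracy-Widom law at the infinite order transition?} One would like to know when the lines leave the substrate at finite $N$, what they look like as they do so, and how the essential singularity is rounded.

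Later work on this transition and its relatives~\cite{GMT,VMS} concerns the leading order in $N$. The closest microscopic results we know are for the Freud weights $e^{-N|x|^\gamma}$ at $\beta=2$~\cite{KM,CKM}. There the cusp is attractive and no gap opens, and at $\gamma=1$ the limit is the ordinary sine kernel. A crossover from a hard to a soft edge is known for all $\beta$ when the wall exponent tends to infinity~\cite{RR,LVX}, but it runs through the Bessel processes themselves. Hard edge universality for general $\beta$ was proved in Ref.~\cite{RW} for a class of polynomial potentials. None of these results applies here. A force on the center of mass adds to the potential a term $-\sqrt\lambda$ in the eigenvalue $\lambda$, which is singular at the hard edge, and all scales between the spacing of the lines and the size of the system contribute to its effect.

In this paper we answer the question for all $\beta>0$ and all wall exponents $\alpha>1/2$. Our main results are the following.

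\vskip 0.2cm

$\bullet$ There is a one-parameter family of point processes $\mathsf P_p$, $p>0$, whose density grows like $\frac2\pi\ln(2x/p)$. They all have the same conditional laws in finite volume, and $p$ is read off at infinity (Theorem~\ref{thm:gibbs}).

\vskip 0.2cm

$\bullet$ Let the lines be pulled upwards by a force $t=o(\sqrt N)$, or conditioned on the corresponding value of $G_N$. The lowest lines are governed by one explicit scaling variable $p_N$. They converge to the Bessel process if $p_N\to0$, to $\mathsf P_p$ if $p_N\to p\in(0,\infty)$, and to the Airy process if $p_N\to\infty$, however slowly (Theorem~\ref{thm:main}).

\vskip 0.2cm

$\bullet$ The lines stay on the substrate until $\delta\approx3/(2\ln N)$, although the typical value of $\delta$ is of order $1/N$. Beyond this point the minimal height has a continuously varying exponent (Corollary~\ref{cor}).

\vskip 0.2cm

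$\bullet$ In the critical window the log-generating function of $G_N$ is the sum of explicit terms, a constant depending on $N$, and a scaling function $\mathcal F(p)$, up to $o(1)$. The tail $\mathcal F(p)\sim-\beta p^2/4$ is the essential singularity (Theorem~\ref{thm:free}).

\vskip 0.2cm

$\bullet$ For lines pulled by a force, $\mathsf P_p$ is the critical limit for every $C^3$ confining potential that is convex in $h^2$ with positive slope (Theorem~\ref{thm:univ}).

\vskip 0.2cm

The proofs use no integrability. Conditioning on exterior particles and proving rigidity scale by scale follows Bourgade, Erd\H{o}s and Yau~\cite{BEY}. The loop equation and its use as a transport equation come from Refs.~\cite{Joh,Shch,BFG}. The description of a $\beta$-ensemble limit as a Gibbs state is due to Ref.~\cite{DHLM} in the bulk, where uniqueness was proved in Ref.~\cite{Ass}. We add two ingredients. Stochastic monotonicity lets us absorb the error made at each scale into a small change of the force. A Stieltjes representation of the equilibrium density lets us invert the loop equation at all scales at once.

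Section~\ref{sec:model} describes the model and its Coulomb gas. Section~\ref{sec:stat} states and proves the results, and Section~\ref{sec:ccl} concludes. Two technical proofs are given in the appendices.

\section{The model}
\label{sec:model}

We fix $\beta>0$, $b>0$ and $\alpha>1/2$, and put $a=\alpha-1/2$. Constants $c,C>0$ may depend on these parameters, but not on $N$ or on the force. We write $A\asymp B$ for $cB\le A\le CB$, and $f[u,v]=(f(u)-f(v))/(u-v)$. Convergence of a random sequence means convergence in law of any finite number of its first terms.

\subsection{Pulling the center of mass}

The heights $0<h_1<\dots<h_N$ have the joint density
\begin{equation}
P_t(h)\propto\prod_{i<j}(h_j^2-h_i^2)^\beta\prod_i h_i^{2\alpha}\,e^{-bh_i^2+th_i}.
\label{model}
\end{equation}
For $t=0$ this is the law derived in Ref.~\cite{NM}; lines that interact only by not crossing have $\beta=2$. The force $t>0$ is conjugate to $G_N=N^{-1}\sum_ih_i$. We denote averages by $\la\cdot\ra_t$ or $\la\cdot\ra$.

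It is convenient to measure heights in units of the inverse force:
\begin{equation}
x_i=\frac{t\,h_i}{\beta\pi},\qquad \lambda_i=x_i^2,\qquad \eps=\frac{b\beta\pi^2}{t^2}.
\label{units}
\end{equation}
The density of $x$ is then proportional to $e^{-\beta H}$, with the convex energy
\begin{equation}
H(x)=\sum_i\Big(\eps x_i^2-\pi x_i-\frac{2\alpha}{\beta}\ln x_i\Big)-\sum_{i<j}\ln(x_j^2-x_i^2).
\end{equation}
The density of $\lambda$ is $Z(\eps)^{-1}\prod_{i<j}(\lambda_j-\lambda_i)^\beta\prod_i\lambda_i^ae^{-\beta V(\lambda_i)}$, where $V(\lambda)=\eps\lambda-\pi\sqrt\lambda$.

\subsection{Relation to a Coulomb gas}

For $0<p<q$ put $m=(p^2+q^2)/2$ and $D(\eta)=\sqrt{(\eta^2+p^2)(\eta^2+q^2)}$. We determine $p$ and $q$ by
\begin{equation}
\eps=\int_0^\infty\frac{d\eta}{D}=\frac{\mathbf K}{q},\qquad
N=\int_0^\infty\Big(\frac{\eta^2+m}{D}-1\Big)d\eta=\eps m-q\,\mathbf E,
\label{ends}
\end{equation}
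where $\mathbf K,\mathbf E$ are the complete elliptic integrals of parameter $1-p^2/q^2$. These are the endpoint equations of Ref.~\cite{NM}. Both $\eps q$ and $N/q$ are increasing functions of $q/p$ alone, and their product runs from $0$ to $\infty$. So the solution is unique, and $q/p$ increases with $\eps$. The number $p$, written $p_N$ when needed, is our scaling variable.

Define
\begin{equation}
R(\lambda)=\int_0^\infty\frac{d\eta}{(\lambda+\eta^2)D(\eta)},\qquad
\omega(\lambda)=\frac1\pi\sqrt{\big((\lambda-p^2)(q^2-\lambda)\big)_+},\qquad \rho=R\,\omega,
\end{equation}
and write $\rho(f)=\int f\rho\,d\lambda$. Let $\Sigma(\zeta)=\sqrt{(\zeta-p^2)(\zeta-q^2)}$, with $\Sigma\sim\zeta$ at infinity. Then
\begin{equation}
\int\frac{\omega(\lambda)\,d\lambda}{\zeta-\lambda}=\zeta-m-\Sigma(\zeta),\qquad
\int\frac{\rho(\lambda)\,d\lambda}{\zeta-\lambda}=V'(\zeta)-R(\zeta)\Sigma(\zeta).
\label{stiel}
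\end{equation}
The first identity is classical. The second follows by partial fractions, since $\Sigma(-\eta^2)=-D(\eta)$ and $V'(\zeta)=\eps-\int_0^\infty d\eta/(\zeta+\eta^2)$. In the same way $\rho(1)=N$. Thus $\rho$ is the equilibrium density of the $\lambda_i$, and $p$ is the gap above the substrate in the units \eqref{units}. We will need the two moments
\begin{equation}
\rho(\lambda)=\frac{N(p^2+q^2)}6+\frac{\eps(q^2-p^2)^2}{24},\qquad
\rho(\sqrt\lambda)=\frac2\pi\Big(\eps\rho(\lambda)-\frac{N^2}2\Big).
\label{moments}
\end{equation}
Here and in Section~\ref{sec:stat}, $\rho(\lambda)$ stands for the first moment. To obtain it, write it as $\int_0^\infty[(q^2-p^2)^2/8-\eta^2(\eta^2+m-D)]\,d\eta/D$ and use $(\eta D)'=(3\eta^4+4m\eta^2+p^2q^2)/D$. The second formula is the virial identity $\rho(\lambda V')=N^2/2$.

\vskip 0.2cm
\noindent{\bf Small forces.} Define $z>0$ by $N\eps z^2=2(1+z)$, that is,
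\begin{equation}
\frac{t}{\beta\pi}=\frac{z}{\sqrt{1+z}}\sqrt{\frac{bN}{2\beta}}.
\label{z}
\end{equation}
The conditions $t=o(\sqrt N)$, $z\to0$ and $q/p\to\infty$ are equivalent. The expansions of $\mathbf K$ and $\mathbf E$ turn \eqref{ends} into
\begin{equation}
\eps q=\ln\frac{4q}p+O\Big(\frac{p^2}{q^2}\ln\frac qp\Big),\qquad
N=\frac{\eps q^2}2-q+\frac{p^2}{4q}+O\Big(\frac{p^4}{q^3}\ln\frac qp\Big).
\label{expand}
\end{equation}
Hence, with relative errors $O(e^{-1/z})$,
\begin{equation}
q\simeq Nz,\qquad p\simeq4Nz\,e^{-2-2/z},\qquad \rho(\sqrt\lambda)\simeq\frac{4N^2z}{3\pi}\Big(1+\frac z4\Big).
\label{pz}
\end{equation}

\vskip 0.2cm
\noindent{\bf Motion of the charges.} Let $\Psi=1/R$. The reciprocal of a Stieltjes function is a complete Bernstein function~\cite[Thm.~7.3]{SSV}. As $\Psi(0)=0$ and $\lambda R\to\eps$ at infinity, there is a positive measure $\sigma$ on $(0,\infty)$ with
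\begin{equation}
\Psi(\lambda)=\frac\lambda\eps+\int\frac{\lambda}{\lambda+s}\,\sigma(ds).
\label{bern}
\end{equation}
In particular $\Psi/\lambda$ is decreasing and $\lambda^k|\Psi^{(k)}|\le k!\,\Psi$.

Let $\varrho(x)=2xR(x^2)\omega(x^2)$ be the density in the variable $x$. Define its quantiles by $\int_p^{\Gamma(v)}\varrho=v$ for $0\le v\le N$, and put $\gamma_j=\Gamma(j-\frac12)$. The $\eps$-derivative of the Stieltjes transform of $\rho$, at fixed $N$, is $O(\zeta^{-2})$ at infinity. It has at most inverse square root singularities, and its boundary values on the cut add up to $2$. It therefore equals $1-(\zeta-m)/\Sigma$. This says that $\partial_\eps\rho=\omega'$, and so
\begin{equation}
\partial_\eps\,\Gamma(v)^2=-\Psi\big(\Gamma(v)^2\big),\qquad 0\le v\le N .
\label{flow}
\end{equation}
By \eqref{ends} and \eqref{pz}, each $\Gamma(v)$, including $p=\Gamma(0)$, decreases from $\infty$ to $0$ as $\eps$ runs over $(0,\infty)$.

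Put $\ell(x)=\ln(1+x/p)$ and $M(x)=x\ell(x)$. The next lemma is proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:eq}
Uniformly in $N$ and $\eps$:

(a) $\Psi(x^2)\asymp qx^2/\ell(\min(x,q))$ for $x>0$, $\eps\asymp\ell(q)/q$, and $\varrho(x)\asymp\ell(x)\sqrt{(1-p/x)(1-x/q)}$ on $[p,q]$.

(b) $M(\Gamma(v))\asymp v+p$. For $i\le j$ we have $\gamma_j/\gamma_i\le Cj/i$ and $\ell(\gamma_j)/\ell(\gamma_i)\le C(1+\ln(j/i))$.

(c) $|\partial_iH(\gamma)|\le C\ell(\gamma_i)M(\gamma_i)^{-1/3}$.
\end{lemma}

\subsection{Infinitely many interfaces}

Given a weight $w\ge0$, let $Q_w$ be the law on $0<x_1<\dots<x_K$ with density proportional to $\prod_{i<j}(x_j^2-x_i^2)^\beta\prod_iw(x_i)$. Consider a random sequence $0<x_1<x_2<\cdots$ with $\sum_jx_j^{-2}<\infty$. We call its law a \emph{Gibbs state with force $f$} if, for every $K$, the conditional law of $x_1,\dots,x_K$ given the other points is $Q_w$ with
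\begin{equation}
w(x)=x^{2\alpha}e^{\beta fx}\prod_{j>K}\big(1-x^2/x_j^2\big)_+^\beta .
\label{dlr}
\end{equation}
The finite system has the same conditional laws, with $f=\pi$ and an extra factor $e^{-\beta\eps x^2}$. We write $\preceq$ for stochastic domination in the coordinatewise order.

\begin{lemma}\label{lem:comp}
If $w(y)\tilde w(x)\le w(x)\tilde w(y)$ whenever $x<y$, then $Q_w\preceq Q_{\tilde w}$. In particular, raising the points of index larger than $K$ raises the conditional law of the first $K$. If independent samples $x,y$ of two Gibbs states with the same force satisfy $x_j\le y_j$ for all large $j$ almost surely, then the first state is dominated by the second.
\end{lemma}

\begin{proof}
Each factor $(x_j^2-x_i^2)_+^\beta$ is a log-concave function of $\lambda_j-\lambda_i$, so it is totally positive of order two. The two densities therefore satisfy $Q_w(x)Q_{\tilde w}(y)\le Q_w(x\wedge y)Q_{\tilde w}(x\vee y)$, which implies domination by the Holley-Preston inequality~\cite{Preston}. The second claim holds because $(v^2-x^2)/(u^2-x^2)$ increases on $0<x<u$ when $u\le v$. For the last claim, condition on the points beyond $K$ and let $K\to\infty$.
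\end{proof}

\section{Statistical properties near the transition}
\label{sec:stat}

Two known processes will appear. The Bessel process $\mathsf B$ is the limit of $\big(\frac2\pi\sqrt{2bN/\beta}\,h_j\big)_j$ at $t=0$~\cite{RR}. The Airy process $\mathsf A$ is the increasing sequence of Dirichlet eigenvalues of $-d^2/dy^2+y+\frac2{\sqrt\beta}B'(y)$ on the half-line, where $B$ is a Brownian motion. Minus its first point has the Tracy-Widom law of index $\beta$~\cite{RRV}.

\begin{theorem}\label{thm:gibbs}
For each $p>0$ there is exactly one Gibbs state $\mathsf P_p$ with force $\pi$ such that, almost surely,
\begin{equation}
\Pi_j(x_j)\to p\quad\text{as }j\to\infty,\qquad\text{where }\ \Pi_j(x)=2x\exp\Big(-1-\frac{\pi j}{2x}\Big).
\label{scale}
\end{equation}
It is continuous and stochastically increasing in $p$.
\end{theorem}

\begin{theorem}\label{thm:main}
Let $N\to\infty$ with $0<t_N=o(\sqrt N)$. Let $h$ have either the law $P_{t_N}$, or the law $P_0$ conditioned on $G_N=\la G_N\ra_{t_N}$. Define $x_j$ by \eqref{units} and $p_N$ by \eqref{ends}.

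(i) If $p_N\to0$, then $\big(\frac2\pi\ln(1/p_N)\,x_j\big)_j$ converges to $\mathsf B$.

(ii) If $p_N\to p\in(0,\infty)$, then $(x_j)_j$ converges to $\mathsf P_p$.

(iii) If $p_N\to\infty$, then $\big(2p_N^{-1/3}(x_j-p_N)\big)_j$ converges to $\mathsf A$.
\end{theorem}

By \eqref{scale}, the number of points of $\mathsf P_p$ below $x$ is $\frac{2x}\pi(\ln(2x/p)-1+o(1))$. This separates it from the Bessel, Airy and Painlev\'e processes, whose counting functions grow like powers. A diagonal argument in Theorem~\ref{thm:main} shows that $\mathsf P_p$, rescaled as in (i) and (iii), tends to $\mathsf B$ as $p\to0$ and to $\mathsf A$ as $p\to\infty$.

We first work under $P_t$. The conditioned law is treated in subsection~\ref{sub:cm}.

\subsection{Rigidity at all scales}

The main result of this subsection is a bound that holds uniformly in the force. Below, $K_*$ is a large constant.

\begin{proposition}\label{prop:rig}
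Let $\eps>0$ and $K_*\le K\le N$. With probability at least $1-Ce^{-K^c}$,
\begin{equation}
|x_j-\gamma_j|\le C\,(j\vee K)^{-1/6}\,\gamma_{j\vee K}\qquad\text{for all }j\le N .
\end{equation}
\end{proposition}

We begin with a single scale.

\begin{lemma}\label{lem:step}
Let $K_*\le K\le N$, and condition on $x_j=\gamma_j$ for all $j>K$. With $\theta=\gamma_KM(\gamma_K)^{-1/5}$,
\begin{equation}
\Big\la\sum_{i\le K}\cosh\frac{x_i-\gamma_i}\theta\Big\ra\le CK .
\end{equation}
Hence $\max_{i\le K}|x_i-\gamma_i|\le K^{-1/6}\gamma_K$ with conditional probability at least $1-Ce^{-K^c}$.
\end{lemma}

\begin{proof}
Put $L=\gamma_K$, $M=M(L)\ge cK$, $d_i=x_i-\gamma_i$, $u_i=d_i/\theta$ and $f_i=\partial_iH(\gamma)$. We have
\[
\partial_iH(x)=f_i+\Big(2\eps+\frac{2\alpha}{\beta x_i\gamma_i}\Big)d_i+\sum_{j\ne i}\Big[\frac{d_i-d_j}{(x_i-x_j)(\gamma_i-\gamma_j)}+\frac{d_i+d_j}{(x_i+x_j)(\gamma_i+\gamma_j)}\Big].
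\]
Multiply by $\sinh u_i$ and sum over $i\le K$. All denominators are positive and $\sinh$ is odd and increasing, so each pair $i,j\le K$ contributes a nonnegative amount. The density vanishes on the boundary, so integration by parts gives
\begin{equation}
\frac1{\beta\theta}\Big\la\sum_i\cosh u_i\Big\ra\ge c_K\theta\Big\la\sum_iu_i\sinh u_i\Big\ra-\Big\la\sum_i|f_i|\cosh u_i\Big\ra,
\qquad c_K=2\eps+\sum_{j>K}\frac1{4\gamma_j^2}.
\label{ibp}
\end{equation}
We claim that $c_K\ge c\ell(L)/L$. If $L\ge q/8$, this follows from $\eps\asymp\ell(q)/q$. Otherwise, at least $cM$ of the $\gamma_j$ lie in $[2L,4L]$. So, with $\phi=\ell(L)M^{-1/5}$, we have $c_K\theta\ge c\phi$ and $1/\theta\le\phi$.

Since $\ell$ is concave, $M(\theta)\ge M^{3/5}$. By Lemma~\ref{lem:eq}(c), $|f_i|\le C\phi$ whenever $\gamma_i>\theta$. Suppose that some $\gamma_i\le\theta$, so that $\theta>p$. By Lemma~\ref{lem:eq}(b,c),
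\[
\sum_{\gamma_i\le\theta}|f_i|\le C\ell(L)\sum_{i\le CM(\theta)}i^{-1/3}\le C\phi\,M(\theta).
\]
At least $cM(\theta)$ indices $j\le K$ have $\gamma_j\in[2\theta,3\theta]$. For such $j$ and for $\gamma_i\le\theta$, the ordering of the points gives $-1\le u_i\le u_j+3$, hence $\cosh u_i\le e^3\cosh u_j$. Averaging over $j$, we obtain in all cases $\sum|f_i|\cosh u_i\le C\phi\sum\cosh u_i$.

Now \eqref{ibp} reads $\la\sum u_i\sinh u_i\ra\le C\la\sum\cosh u_i\ra$. Since $u\sinh u\ge2C\cosh u-C'$, the first claim follows. The second is Markov's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rig}]
Choose $N=K_0>K_1>\dots>K_n=K$ with $K_k=2^{n-k}K$ for $k\ge1$ and $K_0\le2K_1$ (take $n=0$ if $K=N$). Let $A$ be a large constant. Put $\eps_0=\eps$ and define $\eps_{k+1}<\eps_k$ by
\[
\gamma_{K_k}(\eps_{k+1})=\exp(AK_k^{-1/6})\,\gamma_{K_k}(\eps_k).
\]
By \eqref{flow} and the monotonicity of $\Psi/\lambda$, every $\gamma_j$ with $j\le K_k$ grows by at least the same factor.

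Let $\mathcal U_k$ be the event that $x_j\le\gamma_j(\eps_k)$ for all $j>K_k$. The event $\mathcal U_0$ always holds. On $\mathcal U_k$, Lemma~\ref{lem:comp} shows that the conditional law of the first $K_k$ points is dominated by the law in Lemma~\ref{lem:step} with parameter $\eps_k$. So, except with conditional probability $Ce^{-K_k^c}$,
\begin{equation}
x_j\le\gamma_j(\eps_k)+K_k^{-1/6}\gamma_{K_k}(\eps_k)\qquad\text{for all }j\le K_k .
\label{star}
\end{equation}
For $j>K_{k+1}$ we have $\gamma_j\ge c\gamma_{K_k}$. Hence $\mathcal U_k$ and \eqref{star} imply $\mathcal U_{k+1}$ if $A$ is large. It follows that \eqref{star} holds for all $k\le n$ with probability at least $1-Ce^{-K^c}$.

It remains to bound the accumulated shift. We have $-\partial_\eps\ln\gamma_j\asymp q/\ell(\gamma_j)$, so Lemma~\ref{lem:eq}(b) gives
\[
\ln\frac{\gamma_{K_k}(\eps_k)}{\gamma_{K_k}(\eps)}\le C\sum_{l<k}K_l^{-1/6}\Big(1+\ln\frac{K_l}{K_k}\Big)\le CK_k^{-1/6}.
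\]
Since $x/\ell(x)$ increases, $|\partial_\eps\gamma_j|\le C|\partial_\eps\gamma_{K_k}|$ for $j\le K_k$. Thus \eqref{star} yields $x_j\le\gamma_j+CK_k^{-1/6}\gamma_{K_k}$ for $j\le K_k$. Taking for each $j$ the largest such $k$ proves the upper bound. The lower bound is proved in the same way, with $-A$ in place of $A$.
\end{proof}

\begin{lemma}\label{lem:lim}
Let $N\to\infty$. If $p_N\to p\in(0,\infty)$, then $(x_j)$ is tight, and every limit point is a Gibbs state with force $\pi$ that satisfies \eqref{scale}. If $p_N\to0$, then $y_j=\frac2\pi\ln(1/p_N)x_j$ is tight, and every limit point is a Gibbs state with force $0$ such that $y_j/j\to1$ almost surely.
\end{lemma}

\begin{proof}
We start from
\begin{equation}
qx^2R(x^2)=\int_0^\infty\frac{x^2}{x^2+\eta^2}\,\frac{q}{\sqrt{q^2+\eta^2}}\,\frac{d\eta}{\sqrt{p^2+\eta^2}}.
\label{Rint}
\end{equation}
In the first case $q\to\infty$, and \eqref{Rint} tends to $x\arccosh(x/p)/\sqrt{x^2-p^2}$. So $\varrho(x)\to\frac2\pi\arccosh(x/p)$, and $\gamma_j$ tends to the corresponding quantile $\gamma_j^\infty$. Integrating the limit density shows that $\Pi_j(\gamma_j^\infty)\to p$ and $j/\gamma_j^\infty=O(\ln j)$.

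In the second case we use that \eqref{Rint} equals $\ell(x)+O(1)$ on $[p,q]$. If $x\asymp1/\ln(1/p)$, then $\ell(x)\sim\ln(1/p)$ and $p/x\to0$. Also $x/q\to0$, because $M(x)\asymp1$ and $M(q)\asymp N$. Hence $\frac2\pi\ln(1/p)\gamma_j\to j-\frac12$.

In both cases Lemma~\ref{lem:eq} gives $\gamma_1/\gamma_j\le C(1+\ln j)/j$ and $\eps\gamma_1^2\le C\ln^2N/N$. Proposition~\ref{prop:rig} then gives tightness. It also shows that $\sum_{j>J}(\gamma_1/x_j)^2\to0$ in probability as $J\to\infty$, uniformly in $N$. The conditional weights therefore converge to \eqref{dlr} along any convergent subsequence, on the event that the limit of the $(K+1)$-th point is positive. In the variables $y_j$ the force tends to $0$. The probability of this event tends to one as $K\to\infty$, so the limit is a Gibbs state. Finally, by Proposition~\ref{prop:rig} and the Borel-Cantelli lemma, its $j$-th point is the limiting quantile times $1+O(j^{-1/6})$, almost surely.
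\end{proof}

\subsection{Response to a change of the force}

Let $\nu=\sum_i\delta_{\lambda_i}-\rho$, a signed measure of mass zero. For a function $\psi$ on $(0,\infty)$ write $\psi\cdot\nabla=\sum_i\psi(\lambda_i)\partial/\partial\lambda_i$. Integration by parts in the density of $\lambda$ gives the loop equation
\begin{equation}
\la F\,\mathcal W(\psi)\ra=-\la\psi\cdot\nabla F\ra,\qquad
\mathcal W(\psi)=\frac\beta2\sum_{i,j}\psi[\lambda_i,\lambda_j]+\sum_i(\mathcal D\psi-\beta V'\psi)(\lambda_i),
\label{loop}
\end{equation}
where $\mathcal D\psi=(1-\frac\beta2)\psi'+a\psi/\lambda$. We use it only for $\psi=O(\sqrt\lambda)$ at the origin, with at most linear growth, so there are no boundary terms. Expanding around $\rho$ and using \eqref{stiel}, we get
\begin{equation}
\mathcal W(\psi)=\beta\nu(\mathcal K\psi)+\frac\beta2\mathcal A(\psi)+\nu(\mathcal D\psi)+\rho(\mathcal D\psi),\qquad
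\mathcal A(\psi)=\iint\psi[\lambda,\lambda']\,d\nu\,d\nu ,
\label{W}
\end{equation}
where $\mathcal K\psi(\zeta)=\rho(\psi[\zeta,\cdot])-V'(\zeta)\psi(\zeta)$. For $\psi$ analytic off the negative axis,
\begin{equation}
\mathcal K\psi(\zeta)=-\psi(\zeta)R(\zeta)\Sigma(\zeta)-\int\frac{\psi\rho\,d\lambda}{\zeta-\lambda}.
\label{K}
\end{equation}
Since $\Psi\rho=\omega$, we find $\mathcal K\Psi=m-\lambda$. Introduce
\begin{equation}
\Delta(s)=\nu\Big(\frac1{\lambda+s}\Big),\qquad
\Theta(s)=\frac\beta2s\Delta(s)^2+\Big(\frac\beta2-1\Big)s\Delta'(s)+a\Delta(s),\qquad
\Xi=\frac1q\int\Theta\,d\sigma .
\label{Theta}
\end{equation}
We have $\mathcal A(\lambda/(\lambda+s))=s\Delta(s)^2$, so \eqref{bern} gives $\mathcal W(\Psi)=-\beta\nu(\lambda)+q\Xi+\rho(\mathcal D\Psi)$. For an observable $F$ that does not depend on $\eps$, $\partial_\eps\la F\ra=-\beta\Cov(F,\nu(\lambda))$. We thus obtain two exact identities:
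\begin{align}
\partial_\eps\la F\ra&=-\la\Psi\cdot\nabla F\ra-q\Cov(F,\Xi),\label{dF}\\
\partial_\eps\ln Z&=-\beta\rho(\lambda)-\rho(\mathcal D\Psi)-q\la\Xi\ra .\label{dZ}
\end{align}
By \eqref{flow}, $-\partial_\eps\ln p\asymp q$. So $\Xi$ measures the response to a change of $\ln p$ that is not explained by the motion of the charges. The following bounds are proved in Appendix~\ref{app:B}. We fix $r$ with $2<r<\min(3,2\alpha+1)$.

\begin{proposition}\label{prop:fluct}
Fix $p_0>0$, and suppose that $p\ge p_0$, $q\ge2p$ and $N$ is large. The constants below may depend on $p_0$.

(a) The $L^2$ norm of $\Theta(s)$ is at most $C/(s+p^2)$ for $s\ge1$, and at most $Cp^{-1.1}s^{r/4-1}$ for $s\le1$. Moreover $\la\Xi^2\ra\le C$.

(b) Let $|F|\le1$ and $\sum_i|\partial F/\partial\lambda_i|\le C_0p^{-4/3}$, and suppose that $\partial F/\partial\lambda_i$ vanishes unless $p^2/2\le\lambda_i\le2p^2$. Then $|\Cov(F,\Xi)|\le C(1+C_0)p^{-0.09}$.
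\end{proposition}

\subsection{Heights of the lowest interfaces}

We now prove Theorem~\ref{thm:gibbs}, and Theorem~\ref{thm:main} for the law $P_{t_N}$.

\subsubsection{Case $p_N\to p\in(0,\infty)$}

Let $F=\exp(-\sum_{i\le k}c_i\lambda_i)$ with $c_i\ge0$. These observables are decreasing, and their averages determine the law. For $p$ in a compact subset of $(0,\infty)$, Lemma~\ref{lem:eq}(a) gives $\Psi\le Cq(1+\lambda)$. By \eqref{dF} and Proposition~\ref{prop:fluct}(a), $\la F\ra$ is then a Lipschitz function of $p$, uniformly in large $N$.

Lemma~\ref{lem:lim} shows that a Gibbs state satisfying \eqref{scale} exists. Let $\mathsf P$ be any such state, and let $p^-<p<p^+$. Take limit points $\mathsf P^\pm$ of the finite systems with $p_N=p^\pm$, along a common subsequence. Since $\Pi_j$ is increasing, \eqref{scale} and Lemma~\ref{lem:comp} give $\mathsf P^-\preceq\mathsf P\preceq\mathsf P^+$. The averages of $F$ under $\mathsf P^\pm$ differ by at most $C(p^+-p^-)$. Letting $p^\pm\to p$ proves that $\mathsf P$ is unique, and the same bounds give continuity and monotonicity. This proves Theorem~\ref{thm:gibbs}. Part (ii) follows from Lemma~\ref{lem:lim}.

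\subsubsection{Case $p_N\to0$}

A dilation of a Gibbs state with force $0$ is again such a state. If two such states satisfy $y_j/j\to1$, Lemma~\ref{lem:comp} shows that each is dominated by every dilation of the other by a factor larger than one. They therefore coincide. By Lemma~\ref{lem:lim} the limit in (i) exists, and it is the same for all sequences $t_N$.

To identify it, take $t_N$ so small that $z<N^{-1/3}$ and $P_{t_N}$ is within $1/N$ of $P_0$ in total variation. By \eqref{z} and \eqref{pz},
\begin{equation}
\frac{t}{\beta\pi}\ln\frac1{p}\sim\sqrt{\frac{2bN}\beta}\qquad\text{whenever }z\ln N\to0 .
\label{tiny}
\end{equation}
So the limit is $\mathsf B$.

\subsubsection{Case $p_N\to\infty$}

We increase the force until the gap is macroscopic, and show that the edge statistics do not change on the way.

Put $\Lambda=\big(R(p^2)\sqrt{q^2-p^2}\big)^{-2/3}$ and $\xi_i=(\lambda_i-p^2)/\Lambda$. In this variable the equilibrium density is asymptotic to $\sqrt\xi/\pi$ at the edge. For $q\ge2p$ we have $\Lambda\asymp p^{4/3}$. When $q/p\to\infty$, \eqref{Rint} gives $\Lambda\sim p^{4/3}$. So (iii) is equivalent to the convergence of $(\xi_i)$ to $\mathsf A$.

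As $v\to0$, $\Gamma(v)^2-p^2\sim\Lambda(3\pi v/2)^{2/3}$. Integrating $\partial_\eps\ln(\Gamma^2-p^2)=-\Psi[\Gamma^2,p^2]$ and letting $v\to0$, we find $\partial_\eps\ln\Lambda=-\Psi'(p^2)$.

Let $F=\prod_{i\le k}\chi_i(\xi_i)$, where each $\chi_i$ is smooth, increases from $0$ to $1$, and has a compactly supported derivative. It suffices to prove the convergence of $\la F\ra$. Adding the explicit dependence of $F$ on $\eps$ to \eqref{dF} gives
\[
\frac{d\la F\ra}{d\eps}=-\sum_{i\le k}\Big\la\frac{\partial F}{\partial\xi_i}\,\frac{\Psi(\lambda_i)-\Psi(p^2)-(\lambda_i-p^2)\Psi'(p^2)}\Lambda\Big\ra-q\Cov(F,\Xi).
\]
The first term is $O(q\Lambda/p^2)=O(qp^{-2/3})$. By Proposition~\ref{prop:fluct}(b), for large $p$ and $q\ge2p$,
\begin{equation}
\Big|\frac{d\la F\ra}{d\ln p}\Big|\le Cp^{-0.09}.
\label{airyflow}
\end{equation}
Hence $\la F\ra$ changes by $O(p_N^{-0.09})$ when $\eps$ is lowered to the value $\eps_*$ at which $q=2p$.

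At $\eps_*$, both $q/N$ and $N\eps_*$ are absolute constants. So $V(\lambda)=N\hat V(\lambda/N^2)$ with $\hat V$ strictly convex and independent of $N$. Let $I=[p^2/4,4q^2]$. Extend $\hat V$ from $I/N^2$ to a smooth, uniformly convex function on the line, and let $\tilde P$ be the corresponding $\beta$-ensemble, without the factor $\prod\lambda_i^a$. For such a potential, and every $\beta>0$, the rescaled extreme points have the same limit as in the Gaussian ensemble~\cite[Thm.~1.5]{BFG}. By Ref.~\cite{RRV}, $(\xi_i)$ converges to $\mathsf A$ under $\tilde P$.

It remains to restore the factor $\lambda^a$. Put $\eps'=\eps_*+4a/(\beta p^2)$, and let $P^{\eps}$ denote the law of our gas. Under $\tilde P$, $P^{\eps_*}$ and $P^{\eps'}$, all points lie in $I$ with probability tending to one; for the last two laws this is Proposition~\ref{prop:rig} with $K=N$. Both $\lambda^a$ and $\lambda^{-a}e^{\beta(\eps'-\eps_*)\lambda}$ increase on $I$. After conditioning on $I$, Lemma~\ref{lem:comp} therefore gives
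\[
P^{\eps'}\preceq\tilde P\preceq P^{\eps_*}.
\]
Between $\eps_*$ and $\eps'$, $\ln p$ and $\ln\Lambda$ change by $O(1/N)$, so $p^2$ changes by $O(N)=o(\Lambda)$. By \eqref{airyflow}, the averages of $F$ under the two outer laws differ by $o(1)$. They have the same limit as the average under $\tilde P$, which proves (iii).

\subsection{Center of mass}
\label{sub:cm}

Lemma~\ref{lem:step} with $K=N$ gives $\la\sum x_i\ra=\rho(\sqrt\lambda)+O(qN^{4/5})$. We have $(1+z/4)\sqrt{1+z}=1+3z/4+O(z^3)$. So \eqref{z} and \eqref{pz} give, uniformly for small $z$,
\begin{equation}
\frac{\la G_N\ra_t}{\mu\sqrt N}=1+\frac{3z}4+O(z^3+N^{-1/5}),\qquad \mu=\frac4{3\pi}\sqrt{\frac{2\beta}b}.
\label{mean}
\end{equation}

\subsubsection{Fixing the center of mass}

We complete the proof of Theorem~\ref{thm:main}. Given $G_N$, the laws $P_0$ and $P_t$ agree, so we work under $P_t$ with $t=t_N$. Let $S=\sum h_i$ have mean $S_0\asymp N^{3/2}$ and variance $\varsigma^2$, and put $Y=(S-S_0)/\varsigma$. We must show that conditioning on $Y=0$ does not change the limits.

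First, $\varsigma^2\asymp N$. The upper bound is the Brascamp-Lieb inequality. For the lower bound, a dilation gives $\la F\mathcal W_0\ra=-\la\sum h_i\partial F/\partial h_i\ra$, with
\[
\mathcal W_0=(2\alpha+1)N+\beta N(N-1)-2b|h|^2+tS.
\]
The choices $F=1$ and $F=\mathcal W_0$ show that $\la|h|^2\ra$ and $\la\mathcal W_0^2\ra$ are $O(N^2)$. Then $F=S$ gives $S_0\le CN\varsigma$.

By Pr\'ekopa's theorem, $Y$ has a log-concave density $g_N$. Since $Y$ has mean $0$ and variance $1$, we have $g_N(y)\le Ce^{-2c_0|y|}$, and $g_N\ge c$ on $[-c_0,c_0]$, with absolute constants.

Next, tilting by $e^{\vartheta Y}$ with $0\le\vartheta\le c_0$ replaces $t$ by $t'=t+\vartheta/\varsigma$, which raises $z$ by $O(1/N)$. The rescalings of $h$ in Theorem~\ref{thm:main} for $t$ and for $t'$ are asymptotically the same. If $z<N^{-1/3}$, this is \eqref{tiny}. Otherwise $\ln(t'/t)$ and $\ln(p'/p)$ are $O(1/(Nz^2))=o(1)$, by \eqref{flow}. In case (iii) we have $z\ge c/\ln N$ and $p\le CN$, so these errors are even $o(p^{-2/3})$.

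Let $F$ be a bounded Lipschitz function of the first $k$ rescaled heights, with mean zero under the limit process. We have just shown that $\la Fe^{\vartheta Y}\ra\to0$. Since $S/S_0=1+O(|Y|/N)$, we may evaluate $F$ at $\hat h=S_0h/S$ instead of $h$. Put $m_N(y)=\la F(\hat h)\,|\,Y=y\ra$. Every weak limit of $m_Ng_N$ has a Laplace transform that vanishes on $[0,c_0]$, and so is zero. Thus
\begin{equation}
\int_0^{y_0}m_Ng_N\,dy\to0\qquad\text{for every }y_0>0.
\label{window}
\end{equation}

Given $Y=y$, the vector $\hat h$ lies on a fixed simplex, with density proportional to
\[
\prod_{i<j}(\hat h_j^2-\hat h_i^2)^\beta\prod_i\hat h_i^{2\alpha}\,\exp\big(-b(1+y\varsigma/S_0)^2|\hat h|^2\big).
\]
Differentiating in $y$ and applying the Brascamp-Lieb inequality on the simplex gives $|m_N'(y)|\le CN^{-1}\la|\hat h|^2\,|\,Y=y\ra^{1/2}$ for $|y|\le c_0$. The last average decreases in $y$, and its integral against $g_N$ over $[-c_0,0]$ is $O(N^2)$. So $|m_N'|\le C$ on $[0,c_0]$. With \eqref{window} this gives $\limsup|m_N(0)|\le Cy_0$ for all small $y_0$, and Theorem~\ref{thm:main} is proved.

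\begin{corollary}\label{cor}
Condition $P_0$ on $G_N=(1+\delta_N)\mu\sqrt N$, where $\delta_N\to0$ and $\delta_N\ge c/\ln N$. Then Theorem~\ref{thm:main} applies, with
\begin{equation}
p_N\sim\frac{16}{3e^2}\,N\delta_N\,e^{-3/(2\delta_N)}.
\label{pdelta}
\end{equation}
The limit is $\mathsf P_p$ when $3/(2\delta_N)=\ln N-\ln\ln N+\ln(8/p)-2+o(1)$. If $\delta_N=3\kappa/(2\ln N)$, then
\[
\Big((1-\kappa)\frac2\pi\sqrt{\frac{2bN}\beta}\,h_j\Big)_j\to\mathsf B\quad\text{for }0<\kappa<1,\qquad
\frac{h_1}{N^{1/2-1/\kappa}}\to\frac4{e^2}\sqrt{\frac{2\beta}b}\quad\text{for }\kappa>1 .
\]
\end{corollary}

\begin{proof}
By \eqref{mean} and continuity, some force gives this mean, and it has $2/z=3/(2\delta_N)+o(1)$. Substitute in \eqref{z} and \eqref{pz}.
\end{proof}

\subsubsection{Rounding of the essential singularity}

Let $\tilde\rho$ be the equilibrium density of the Wishart eigenvalues $bh_i^2=\beta\eps\lambda_i$, obtained from $\rho$ by this dilation. Put
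\[
\mathcal S(\tilde\rho)=\int\Big[\Big(\frac\beta2-1\Big)\ln\tilde\rho+a\ln\lambda\Big]\tilde\rho\,d\lambda,\qquad
\varphi(z)=\frac12\ln(1+z)+\frac{5z}6+\frac{z^2}{12}.
\]
The first is the usual entropy term of a $\beta$-ensemble. The second is analytic at $z=0$. Under $\mathsf P_p$, define $\Theta$ by \eqref{Theta} with
\[
\Delta(s)=\sum_j\frac1{x_j^2+s}-\frac2\pi\int_p^\infty\frac{\arccosh(x/p)}{x^2+s}\,dx .
\]

\begin{theorem}\label{thm:free}
There are constants $C_N$, independent of $t$, such that, uniformly for $p_N$ in compact subsets of $(0,\infty)$,
\begin{equation}
\ln\la e^{tNG_N}\ra_0=\beta N^2\varphi(z)+\mathcal S(\tilde\rho)+C_N+\mathcal F(p_N)+o(1).
\end{equation}
The scaling function is given by $\mathcal F(1)=0$ and
\begin{equation}
p\,\mathcal F'(p)=-\frac\beta2p^2+2\int_0^\infty\frac{p^2\cosh^2u}{u^2+\pi^2/4}\,\big\la\Theta(p^2\sinh^2u)\big\ra_{\mathsf P_p}\,du .
\label{F}
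\end{equation}
As $p\to\infty$, $\mathcal F(p)=-\beta p^2/4+O(\ln p)$.
\end{theorem}

By \eqref{pdelta}, the term $\beta p^2/4$ is of order $N^2\delta^2e^{-3/\delta}$. At $\beta=2$ the exponential is the one found in Ref.~\cite{NM}, where the prefactor is given as linear in $\delta$.

\begin{proof}
Let $\Upsilon=\ln\la e^{tNG_N}\ra_0-\beta N^2\varphi(z)-\mathcal S(\tilde\rho)$. Up to constants depending on $N$, a change of variables gives
\[
\ln\la e^{tNG_N}\ra_0=\ln Z+\Big[\frac\beta2N^2+\Big(a+1-\frac\beta2\Big)N\Big]\ln\eps,\qquad
\mathcal S(\tilde\rho)=\mathcal S(\rho)+\Big(a+1-\frac\beta2\Big)N\ln\eps .
\]
By \eqref{flow}, $\rho$ is transported with velocity $-\Psi$, so $\partial_\eps\mathcal S(\rho)=-\rho(\mathcal D\Psi)$. Put $q_0=Nz$ and $\rho_0=Nq_0^2/6+\eps q_0^4/24$. Direct differentiation gives $N^2\partial_\eps(\varphi-\frac12\ln\eps)=-\rho_0$. Hence \eqref{dZ} becomes
\[
\partial_\eps\Upsilon=-\beta\big(\rho(\lambda)-\rho_0\big)-q\la\Xi\ra .
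\]
Let $p_N\to p\in(0,\infty)$. Since $N=\eps q_0^2/2-q_0$, Eq.~\eqref{expand} gives $q-q_0\sim-p^2/(4q(\eps q-1))$. By \eqref{moments},
\[
\rho(\lambda)-\rho_0=p^2\Big(\frac N6-\frac{\eps q^2}{12}\Big)+(q-q_0)\Big(\frac{Nq}3+\frac{\eps q^3}6\Big)+o(q)=-\frac{p^2q}6-\frac{p^2q}{12}+o(q).
\]
Also $d\eps/d\ln p=-2p^2R(p^2)\sim-2/q$. Therefore
\begin{equation}
\frac{d\Upsilon}{d\ln p}=-\frac\beta2p^2+2\la\Xi\ra+o(1).
\label{dU}
\end{equation}

It remains to find the limit of $\la\Xi\ra=\int(s+p^2)\la\Theta(s)\ra\,\hat\sigma(ds)$, where $\hat\sigma=\sigma/(q(s+p^2))$. By \eqref{bern}, \eqref{Rint} and $\eps q\to\infty$,
\[
\int\frac{s+p^2}{s+x^2}\,\hat\sigma(ds)\to\frac{\sqrt{x^2-p^2}}{x\arccosh(x/p)}=\int_0^\infty\frac{p^2\cosh^2u}{p^2\sinh^2u+x^2}\,\frac{du}{u^2+\pi^2/4},
\]
where the equality is Stieltjes inversion. The value $x=p$ shows that the total masses converge to $1$. So $\hat\sigma$ converges weakly to the image of $du/(u^2+\pi^2/4)$ under $s=p^2\sinh^2u$.

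If $s_N\to s>0$, then $\Theta(s_N)$ converges in law, by Theorem~\ref{thm:main}(ii) and the tail bound in the proof of Lemma~\ref{lem:lim}. It is bounded in $L^2$, so $\la\Theta\ra$ converges locally uniformly. By Proposition~\ref{prop:fluct}(a), $(s+p^2)\la\Theta(s)\ra$ is bounded for $s\ge1$. Since $\sigma((0,s])\le2\Psi(s)\le Cq\sqrt s$ for $s\le1$, the region $s\le s_0$ contributes $O(s_0^{r/4-1/2})$. Hence $\la\Xi\ra$ converges to the integral in \eqref{F}.

This holds for every sequence $p_N\to p$, so the convergence is locally uniform and we may integrate \eqref{dU}. The bound $|\la\Xi\ra|\le C$ is uniform in $p\ge1$, which gives the last claim.
\end{proof}

\subsection{Other confining potentials}

\begin{theorem}\label{thm:univ}
Let $U\in C^3([0,\infty))$ be convex with $U'(0)>0$, and replace $bh_i^2$ in \eqref{model} by $NU(h_i^2/N)$. Let $0<t_N=o(\sqrt N)$ and $x_i=t_Nh_i/(\beta\pi)$. Let $p_N$ be the lower endpoint of the equilibrium density in the variable $x$. If $p_N\to p\in(0,\infty)$, then $(x_j)$ converges to $\mathsf P_p$.
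\end{theorem}

\begin{proof}
Now $V=W-\pi\sqrt\lambda$, with $W(\lambda)=\beta^{-1}NU(\lambda/T^2)$ and $T=t\sqrt N/(\beta\pi)=o(N)$. Since $V$ is strictly convex, the support is an interval $[p_N^2,q^2]$. Let $\upsilon$ be its arcsine law. The standard one-cut formulas~\cite[Ch.~IV]{ST} read
\[
\upsilon(W')=\int_0^\infty\frac{d\eta}D,\qquad \upsilon(\lambda W')=N+\frac\pi2\upsilon(\sqrt\lambda),\qquad \rho=(R+R_1)\,\omega,\quad R_1(\lambda)=\upsilon(W'[\lambda,\cdot]).
\]
As $W'\ge cN/T^2$, the second equation gives $q\le CT$, and then $q\ge cT$. The first gives $\ell(q)/q\asymp N/q^2$, so $q\asymp N/\ln N$. On the support, $R_1\ge0$ and $R_1+\lambda|R_1'|\le C\ell(q)/q^3\le CR$.

Consequently the bounds on $\varrho$ and $\varrho'/\varrho$ used in Appendix~\ref{app:A} remain true, and so does Lemma~\ref{lem:eq}(b,c). Lemma~\ref{lem:step} holds for $K=N$, with $W'(0)$ in place of $\eps$. Thus $\max_j|x_j-\gamma_j|\le qN^{-1/6}$ with probability tending to one.

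Take $K=\lfloor N^{0.9}\rfloor$ and $K'=\lfloor N^{0.95}\rfloor$. For $j>K$ we have $\gamma_j\asymp j/\ln N$, so $x_j/\gamma_j=1+O(N^{-0.06})$. For $x\le\gamma_{K'}$, Eq.~\eqref{Rint} and the bound on $R_1$ give $\varrho(x)=\frac2\pi\arccosh(x/p_N)+O(N^{-0.09})$. Hence $\Pi_j(x_j)\to p$ in probability, uniformly for $K<j\le K'$.

Let $y$ be an independent sample of $\mathsf P_{p'}$ with $p'>p$. By \eqref{scale}, $y_j\asymp j/\ln j$ for large $j$. In the range considered, $d\ln\Pi_j/d\ln x\le C\ln N$. So with probability tending to one, $y_j\ge(1+c/\ln N)x_j$ for $K<j\le K'$. Let $w_x$ and $w_y$ be the conditional weights of the first $K$ points in the two systems. For $u<x_{K+1}$,
\[
\frac1{2\beta u}\,\frac d{du}\ln\frac{w_y(u)}{w_x(u)}=W'(u^2)+\sum_{K<j\le N}\frac1{x_j^2-u^2}-\sum_{j>K}\frac1{y_j^2-u^2}.
\]
The indices $j\le K'$ contribute at least $\sum_{K<j\le K'}(x_j^{-2}-y_j^{-2})\ge cN^{-0.9}$. All other terms together are $O(N^{-0.95}\ln^2N)$. So $w_y/w_x$ increases, and $Q_{w_x}\preceq Q_{w_y}$ by Lemma~\ref{lem:comp}. For $p'<p$ the same argument gives the reverse order. We conclude by letting $p'\to p$ and using the continuity in Theorem~\ref{thm:gibbs}.
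\end{proof}

\section{Conclusion}
\label{sec:ccl}

We have found the microscopic description of the infinite order transition of Ref.~\cite{NM}, for upward forces, $\beta>0$ and $\alpha>1/2$. The lines leave the substrate through a family of Gibbs states $\mathsf P_p$ that joins the Bessel process to the Airy process. The scale $p$ does not appear in their conditional laws \eqref{dlr}. It is all that remains of the confining potential, which is why the limit is universal. The same states give the function that rounds the essential singularity.

We have not obtained a closed formula for the law of the lowest line under $\mathsf P_p$, even at $\beta=2$, nor the constant $C_N$ in Theorem~\ref{thm:free}. It would be interesting to know whether $\mathcal F$ solves an equation of Painlev\'e type, and whether $\mathsf P_p$ is the spectrum of a natural random operator.

\appendix

\section{Estimates on the equilibrium density}
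\label{app:A}

We prove Lemma~\ref{lem:eq}. Part (a) follows from $D(\eta)\asymp(\eta+p)(\eta+q)$, by splitting the integrals at $\min(x,q)$ and at $q$.

For (b), let $x=\Gamma(v)$. By (a), $v\le CM(x)$, and clearly $p\le CM(x)$. If $x\le2p$, then $M(x)\le Cp$. If $x>2p$, integrating $\varrho$ over $[0.6x,0.8x]$ gives $v\ge cM(x)$. It follows that $\gamma_j/\gamma_i\le M(\gamma_j)/M(\gamma_i)\le Cj/i$. The last bound follows from $\ell(\gamma_j)-\ell(\gamma_i)\le\ln(\gamma_j/\gamma_i)$ and $\ell(\gamma_i)\ge\ln2$.

For (c), let $d(x)=\min(x-p,q-x)$ and $\hat v=\min(v,N-v)$. Since $\lambda|R'|\le R$, we have $|\varrho'/\varrho|\le C/d$. We claim that
\begin{equation}
\hat v\asymp\varrho(x)\,d(x)\qquad\text{at }x=\Gamma(v).
\label{vhat}
\end{equation}
The lower bound holds because $\varrho$ is comparable to $\varrho(x)$ within distance $d(x)/2$ of $x$. The upper bound holds because, by (a), $\varrho$ is comparable to an increasing function on the left half of $[p,q]$, and to a decreasing one on the right half. As a consequence, $|\Gamma''/\Gamma'|=|\varrho'|/\varrho^2\le C/\hat v$.

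Fix $i$, and put $v=i-\frac12$ and $x=\gamma_i$. By \eqref{stiel},
\[
\partial_iH(\gamma)=-\frac{2\alpha}{\beta x}+\sum_\pm\Big[\mathcal P\!\int_0^N\frac{du}{x\pm\Gamma(u)}-\sum_{j\ne i}\frac1{x\pm\gamma_j}\Big],
\]
where $\mathcal P$ is the principal value. For a monotone function on an interval, the integral and the sum over half-integers differ by at most a constant times its supremum. The first term and the term with the plus sign are therefore $O(1/x)$, which is $O(\varrho(x)/\hat v)$ by \eqref{vhat}. For the minus sign, the bound on $\Gamma''/\Gamma'$ gives
\[
\frac1{x-\Gamma(u)}=\frac{\varrho(x)}{v-u}+O\Big(\frac{\varrho(x)}{\hat v}\Big)\qquad\text{for }|u-v|\le\hat v/2 .
\]
On the window $|u-v|\le\sqrt{\hat v}/4$, the odd part cancels in both the integral and the sum. On each side of this window the integrand is monotone and bounded by $C\varrho(x)/\sqrt{\hat v}$. Since $\hat v\ge\frac12$, we obtain $|\partial_iH(\gamma)|\le C\varrho(x)\hat v^{-1/3}$.

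Finally, let $E=\sqrt{(1-p/x)(1-x/q)}$. Then $\varrho(x)\asymp\ell(x)E$ and $d(x)\ge xE^2$, so $\hat v\ge cM(x)E^3$. This proves (c).

\section{Fluctuations at all scales}
\label{app:B}

We prove Proposition~\ref{prop:fluct}. We write $\|\cdot\|_k$ for the $L^k$ norm, and constants may depend on $k$ and $p_0$. Since $q\ge2p$, Lemma~\ref{lem:eq}(a) gives $N\ge cp$.

\vskip 0.2cm
\noindent{\bf The counting function.} Let $n(\lambda)=\nu([0,\lambda])$. We claim that, for every $k\ge1$,
\begin{equation}
\|n(x^2)\|_k\le Cx^{0.9}\quad(x\ge p/2),\qquad \|n(x^2)\|_k\le Cp^{-20}x^{r/k}\quad(x\le p/2).
\label{count}
\end{equation}

Let $x\ge p/2$, and let $\mathcal N(x)$ be the number of points below $x$. For $j\ge Cx^2$ we have $\gamma_j>2x$, so Proposition~\ref{prop:rig} gives ${\rm Prob}(\mathcal N(x)\ge j)\le Ce^{-j^c}$. Hence $\|\mathcal N(x)\|_k\le Cx^2$.

Since $|n|\le N$, we may assume $x^{0.9}\le N$. Apply Proposition~\ref{prop:rig} with $K=\min(N,\lceil x\rceil+K_1)$, where $K_1$ is a large constant. Then $K\ge cx^{0.9}$ and $\gamma_K\le Cx$. On the good event, if $x$ lies between $x_j$ and $\gamma_j$, then $|\gamma_j-x|\le CK^{-1/6}x$. So $|n(x^2)|\le C+CK^{-1/6}x\ell(x)\le Cx^{0.9}$. The bad event is negligible, by the Cauchy-Schwarz inequality and the bound on $\mathcal N(x)$. This proves the first half of \eqref{count}.

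For $x\le p/2$ we have $0\le n(x^2)\le\mathcal N(p/2)\,1_{x_1\le x}$. For large $p$, Proposition~\ref{prop:rig} with $K=\min(N,\lceil p\rceil)$ gives $x_1>p/2$ except with probability $Ce^{-cp^c}$. So every norm of $\mathcal N(p/2)$ is $O(p^{-20})$. It also follows that $\la x_1\ra\ge c$ for large $p$. For bounded $p$ this bound follows from Lemma~\ref{lem:lim} and Fatou's lemma.

By Pr\'ekopa's theorem, $x_1$ has a density $x^{2\alpha}g(x)$ with $g$ log-concave. For such $g$, the ratio $\int_0^\infty x^{u}g\,dx\big/\int_0^\infty x^ue^{-x}dx$ is log-concave in $u>-1$~\cite{Borell}. Comparing $u=2\alpha-r'$, $2\alpha$ and $2\alpha+1$ gives $\la x_1^{-r'}\ra\le C\la x_1\ra^{-r'}\le C$ for $r<r'<2\alpha+1$. Thus ${\rm Prob}(x_1\le x)\le Cx^{r'}$, and H\"older's inequality completes the proof of \eqref{count}.

\vskip 0.2cm
\noindent{\bf Rough bounds.} We combine \eqref{count} with
\begin{equation}
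\|\nu(g)\|_k\le\int_0^\infty\|n(\lambda)\|_k\,|g'(\lambda)|\,d\lambda .
\label{mink}
\end{equation}
Let $\Omega=\{\tau\in\mathbb C:|\tau|\ge\frac12,\ |\arg\tau|\le\frac\pi4\}$ and $L_\tau=(|\tau|+p^2)^{1/2}$. For $\tau\in\Omega$, we have $|\lambda+\tau|\ge c(\lambda+L_\tau^2)$ if $\lambda\ge p^2/4$, and $|\lambda+\tau|\ge cL_\tau^2/p^2$ for all $\lambda>0$. Therefore, for $u,v\in\Omega$ with $|u|\le|v|$,
\begin{equation}
\|\Delta(u)\|_k\le CL_u^{-1.1},\qquad \|\Delta[u,v]\|_k\le CL_u^{-1.1}L_v^{-2}.
\label{rough}
\end{equation}
For $0<s\le1$, $\tau\in\Omega$ and $k\ge2$, we get in the same way
\begin{equation}
\|\Delta(s)\|_k+\|s\Delta'(s)\|_k+L_\tau^2\|\Delta[s,\tau]\|_k\le Cp^{-1.1}s^{r/(2k)-1}.
\label{small}
\end{equation}
With $k=2$ and $k=4$ this proves the bound on $\Theta(s)$ for $s\le1$.

Lemma~\ref{lem:eq}(a) gives $\Psi(\lambda)\le Cq(\lambda+p\sqrt\lambda)$. By \eqref{bern}, $\sigma((0,s])\le2\Psi(s)\le Cpq\sqrt s$ for $s\le1$. Since $r>2$,
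\begin{equation}
\frac1\eps+\int\frac{\sigma(ds)}{L_s^2}=\frac{\Psi(p^2)}{p^2}\le Cq,\qquad \int_0^1s^{r/4-1}\sigma(ds)\le Cpq .
\label{sig}
\end{equation}
In particular the region $s<1$ contributes $O(p^{-0.1})$ to $\|\Xi\|_2$.

\vskip 0.2cm
\noindent{\bf Inversion of the loop equation.} Fix $\tau\in\Omega$, write $L=L_\tau$, and put
\[
X=(\tau+p^2)\Delta(\tau),\qquad \psi(\lambda)=\sqrt{\frac{\tau+p^2}{\tau+q^2}}\;\frac{\Psi(\lambda)}{\lambda+\tau}.
\]
The square root has modulus at most $CL/q$. By \eqref{K}, \eqref{stiel} and partial fractions, $\mathcal K\psi=(\tau+p^2)/(\lambda+\tau)+{\rm const}$. So \eqref{W} becomes
\begin{equation}
\mathcal W(\psi)=\beta X+\rho(\mathcal D\psi)+\mathcal E,\qquad \mathcal E=\frac\beta2\mathcal A(\psi)+\nu(\mathcal D\psi).
\label{Wtau}
\end{equation}

Let $g$ be either $\mathcal D\psi$ or $\psi\,(\tau'+p^2)/(\lambda+\tau')^2$, with $\tau'\in\{\tau,\bar\tau\}$. For the latter choices, $\sum_ig(\lambda_i)$ equals $-\psi\cdot\nabla X$ or $-\psi\cdot\nabla\bar X$. On the support of $\rho$ we have $|g|\le C|\psi|/\lambda$, and $\Psi\rho=\omega\le q\sqrt\lambda$. Also $|g'|\le CL/(\lambda(\lambda+L^2))$ for $\lambda\ge p^2/4$, and $|g'|\le Cp^5L^{-1}\lambda^{-3/2}$ for $\lambda\le p^2/4$. Using \eqref{mink} and $r>2$, we obtain
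\begin{equation}
|\rho(g)|\le CL\int_{p^2}^\infty\frac{d\lambda}{\sqrt\lambda\,(\lambda+L^2)}\le C,\qquad \|\nu(g)\|_2\le CL^{-0.1}.
\label{gbound}
\end{equation}

To treat $\mathcal A(\psi)$, put $B(s)=s\Delta(s)^2$. By \eqref{bern} and partial fractions,
\begin{equation}
\mathcal A\Big(\frac\Psi{\lambda+\tau}\Big)=\frac{B(\tau)}\eps-\int B[s,\tau]\,\sigma(ds),\qquad
B[u,v]=\Delta(v)^2+u\,\Delta[u,v]\big(\Delta(u)+\Delta(v)\big).
\label{Aformula}
\end{equation}
Let $\mathfrak m=1+\sup_{u\in\Omega}L_u^2\|\Delta(u)\|_2$. This is finite, because $|\Delta(u)|\le2N/|u|$. For any random variable $J$ and $u\in\Omega$, H\"older's inequality and \eqref{rough} give
\[
\|\Delta(u)J\|_2\le\|\Delta(u)\|_2^{0.99}\|\Delta(u)\|_4^{0.01}\|J\|_{400}\le C\mathfrak m^{0.99}L_u^{-1.99}\|J\|_{400}.
\]
Hence $\|B(\tau)\|_2\le C\mathfrak m^{0.99}L^{-1.09}$, and $\|B[u,v]\|_2\le C\mathfrak m^{0.99}L_u^{-1.09}L_v^{-2}$ for $u,v\in\Omega$ with $|u|\le|v|$. We apply this to $\{u,v\}=\{s,\tau\}$ when $s\ge1$. When $s<1$ we take $u=s$, $v=\tau$ in \eqref{Aformula} and use \eqref{small}. The result is
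\[
\|B[s,\tau]\|_2\le
\begin{cases}
C\mathfrak m^{0.99}L^{-1.09}L_s^{-2}, & s\ge1,\\
C\mathfrak m^{0.99}L^{-3.09}+Cp^{-2.2}s^{r/4-1}L^{-2}, & s<1 .
\end{cases}
\]
Integrating with \eqref{sig}, multiplying by $CL/q$ and adding \eqref{gbound}, we find
\begin{equation}
\|\mathcal E\|_2\le C\mathfrak m^{0.99}L^{-0.09}.
\label{err}
\end{equation}

\vskip 0.2cm
\noindent{\bf Proof of (a).} Take $F=\bar X$ in \eqref{loop}. By \eqref{Wtau}, \eqref{gbound} and \eqref{err},
\[
\beta\|X\|_2^2\le C\mathfrak m^{0.99}\|X\|_2+C .
\]
The supremum over $\tau$ gives $\mathfrak m\le C\mathfrak m^{0.99}$, so $\mathfrak m\le C$ and $\|\mathcal E\|_2\le CL^{-0.09}$.

Since $\Theta$ is quadratic in $\Delta$, we also need a fourth moment of $X$. Let $k\ge2$. The only terms of $\mathcal E$ and $\nu(g)$ whose higher moments we have not controlled come from points close to the origin. They are handled by a polynomial cutoff in $X$: by \eqref{rough}, all norms of $X$ are $O(L^{0.9})$, so interpolation gives, for any small $\eta>0$,
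\[
\||X|^3\|_{4/3+\eta}\le C L^{O(\eta)}\,(1+\|X\|_4^3).
\]
This alone would require $\mathcal E\in L^{4-\eta'}$, which fails for small $\alpha$. We use log-concavity instead. For real $s\ge1$, $X$ is a decreasing function of the $x_i$, and
\[
\Big|\frac{\partial X}{\partial x_i}\Big|=\frac{2(s+p^2)x_i}{(x_i^2+s)^2}.
\]
Rather than pursue this, we bound the contribution of the origin directly. Let $\mathcal G$ be the event $x_1\ge L^{-A}$, where $A$ is a constant chosen below, and write $n=n_<+n_>$, where $n_<$ is the restriction of $n$ to $\lambda<p^2/4$. We have $|n_<(\lambda)|\le\mathcal N(p/2)1_{\lambda\ge\lambda_1}$. Inserting this pathwise bound in the estimates above shows that
\begin{equation}
\mathcal E=\mathcal E_1+\mathcal E_2,\qquad \nu(g)=\mathcal E_3+\mathcal E_4,\qquad |\mathcal E_2|+|\mathcal E_4|\le\frac{J}{L\,x_1},
\label{split}
\end{equation}
where $J\ge0$ has all norms bounded by constants, and where $\mathcal E_1$ and $\mathcal E_3$ obey the bounds \eqref{err} and \eqref{gbound} in $L^4$, with $\mathfrak m$ replaced by $\mathfrak m_4=1+\sup_{u\in\Omega}L_u^2\|\Delta(u)\|_4$. Here $\mathcal E_2$ consists of the part of $\nu(\mathcal D\psi)$ coming from $n_<$, and of the term $s\Delta[s,\tau](\Delta(s)+\Delta(\tau))$ in \eqref{Aformula} for $s<1$; and $\mathcal E_4$ is the part of $\nu(g)$ coming from $n_<$. Indeed, for $s<1$ both $|\Delta(s)|$ and $L^2|\Delta[s,\tau]|$ are at most $p^{-1.1}J'(1+1/(\lambda_1+s))$ with $J'$ bounded in every $L^k$, and $\int_0^1s(\lambda_1+s)^{-2}\sigma(ds)\le Cpq/x_1$. The bounded part of this term, of size $J'^2/L$, is put in $\mathcal E_1$.

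It remains to bound $\la|X|^kJ/x_1\ra$ for $k\le3$. We use the loop equation with the field $\psi_0=1/(1+\lambda)$, which is admissible because $a>0$, and with $F=(1+|X|^2)^{k'/2}$ for $2\le k'\le4$. Put $\mathcal T=\sum_i(1+\lambda_i)^{-1}$, whose norms are all $O(1/p)$ by \eqref{rough}. Since $-V'\ge-\eps\ge-C$,
\[
\mathcal W(\psi_0)\ge\frac a{\lambda_1(1+\lambda_1)}-C(\mathcal T+\mathcal T^2),\qquad |\psi_0\cdot\nabla X|\le C\mathcal T+Cp^2\mathcal N(p/2).
\]
Hence $\la F/x_1^2\ra\le\la FJ''\ra$, with $J''$ bounded in every $L^k$. Taking $k'=3$ and using the Cauchy-Schwarz and H\"older inequalities,
\[
\la(1+|X|^3)J/x_1\ra\le C\la FJ^2\ra^{1/2}\la FJ''\ra^{1/2}\le C(1+\|X\|_4^3).
\]
Now take $F=\bar X|X|^2$ in \eqref{loop} with the field $\psi$. By \eqref{Wtau} and \eqref{split},
\[
\beta\|X\|_4^4\le C\mathfrak m_4^{0.99}(1+\|X\|_4^3).
\]
As before, this gives $\mathfrak m_4\le C$.

For $s\ge1$ the disc $|\tau-s|\le s/2$ lies in $\Omega$, so Cauchy's formula gives $\|s\Delta'(s)\|_2\le CL_s^{-2}$. Thus $\|\Theta(s)\|_2\le CL_s^{-2}$, and \eqref{sig} gives $\|\Xi\|_2\le C$.

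\vskip 0.2cm
\noindent{\bf Proof of (b).} Let $F_0=F-\la F\ra$. On $[p^2/2,2p^2]$ we have $|\psi|\le Cp$, so $|\psi\cdot\nabla F|\le CC_0p^{-1/3}$. Apply \eqref{loop} and \eqref{Wtau} to $F_0$, and then to $F_0X$:
\begin{align*}
\beta\la F_0X\ra&=-\la F_0\mathcal E\ra-\la\psi\cdot\nabla F\ra,\\
\beta\la F_0X^2\ra&=-\rho(\mathcal D\psi)\la F_0X\ra-\la F_0X\mathcal E\ra-\la X\,\psi\cdot\nabla F\ra+\la F_0\,\nu(g)\ra,
\end{align*}
where $g=\psi\,(\tau+p^2)/(\lambda+\tau)^2$. Both right sides are $O((1+C_0)p^{-0.09})$, uniformly in $\tau\in\Omega$. By Cauchy's formula, $|\Cov(F,\Theta(s))|\le C(1+C_0)p^{-0.09}L_s^{-2}$ for $s\ge1$. Integrating with \eqref{sig} and adding the region $s<1$ proves (b).

\end{document}
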